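\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\grad}{\nabla}
\newcommand{\topt}{\tau_{\mathrm{opt}}}
\newcommand{\trwm}{\tau_{\mathrm{RWM}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
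\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}

\title{Speed Limits for All Gradient-Free Algorithms\\
and the Local Optimality of Random Walk Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{negrea} derived two speed limits for the diffusion limit of Random Walk Metropolis (RWM) which no tuning can overcome. We show that, up to logarithmic factors and a necessary cap at $d^2$, they bind every algorithm that works from evaluations of the density, in a small neighbourhood of any given target on $\RR^d$ with Lipschitz score. More precisely, for a given target and observable we determine the local minimax number of evaluations per effective sample, up to logarithmic factors. It is $d$ times the square of a Kantorovich norm of the observable. The cost of RWM is given by the same formula with the $H^{-1}$ norm. Comparing the two norms shows that RWM is locally optimal among all gradient-free algorithms at block-I.I.D.\ targets, including multimodal ones, and for the means of log-concave targets. In the second case, under covariance shaping, the optimal cost is the trace of the covariance times the Fisher information.
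\end{abstract}

\section{Introduction}

\subsection{Speed limits \& local optimality}

Random Walk Metropolis estimates expectations under a density $\pi$ on $\RR^d$ using only unnormalised values of that density. The theory of optimal scaling and shaping compares different tunings of RWM with one another. Within that theory, \citet{negrea} found two obstructions which survive every tuning. Let $\Gamma$ be the covariance of the target and let $\Sigma$ be the covariance of its score. Counted in iterations, the relaxation time of the limiting diffusion is at least of order
\[
\Gamma:\Sigma=\tr(\Gamma\Sigma),\qquad\text{and at least of order}\qquad \Var_\pi(\log\pi).
\]
Both quantities are proportional to $d$ for I.I.D.\ targets, and both can be much larger under dependence. This raises a question that a comparison of tunings cannot answer. Is the cost a defect of RWM, or would any other algorithm have to pay it at the same target?

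There is no lower bound at a single known target, because an algorithm may simply output the answer. A worst-case bound over a class shows only that some member of the class is hard. We therefore use the criterion by which statistical efficiency is defined, the \emph{local minimax risk}. The algorithm is told $\pi$, and is run on an unknown small perturbation of it.

Let $f$ be an observable of unit variance, and measure lengths in the metric given by the proposal shape. For long runs, and up to logarithmic factors, we prove that the number of evaluations per effective sample is
\begin{align*}
&d\cdot\sup\big\{\Cov_\pi(f,\phi)^2:\ |\grad\phi|\le1,\ |\phi|\le\sqrt d\big\} &&\text{for the best algorithm,}\\
&d\cdot\sup\big\{\Cov_\pi(f,\phi)^2:\ \EE_\pi|\grad\phi|^2\le1\big\} &&\text{for RWM.}
\end{align*}
The first formula requires no independence, log-concavity or spectral gap. From the two formulas we deduce that (i) both speed limits hold for all algorithms, (ii) at log-concave targets the limit $\Gamma:\Sigma$ is the optimal cost of computing the mean, and covariance-shaped RWM attains it, and (iii) at block-I.I.D.\ targets the asymptotic variance of the limiting Langevin diffusion is the optimal one for additive observables. Precise hypotheses are given in Section~\ref{sec:main}.

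The main step is a way of hiding an arbitrary Lipschitz tilt of an arbitrary target. We add to $-\log\pi$ a few weak, rapidly decorrelating Gaussian fields which have a small mutual correlation $\rho$. On average this tilts $\pi$ by roughly $\exp(\rho\sqrt d\,\phi)$. Each evaluation, however it is placed, carries only about $\rho^2$ units of information on the sign of $\rho$.

\subsection{Outline of this work}

Subsection~\ref{subsec:prev} reviews related results, and Subsection~\ref{subsec:notation} sets up the problem. Section~\ref{sec:main} states the two cost formulas and derives (i)--(iii). Section~\ref{sec:lower} proves the lower bound for all algorithms. Section~\ref{sec:upper} constructs an algorithm which attains it, and analyses RWM. Two auxiliary estimates are in the appendix.

\subsection{Previous work}\label{subsec:prev}

Optimal scaling by diffusion limits begins with \citet{rgg}. \citet{negrea} treats block-I.I.D.\ targets with shaped proposals, and obtains the speed limits by inserting linear functions and $\log\pi$ into the Rayleigh quotient of the limit. \citet{yrr} extend optimal scaling to a class of dependent targets. \citet{alpw} bound the spectral gap of RWM in finite dimension. All of these results concern RWM alone.

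Lower bounds for all algorithms have been studied in the worst case. \citet{mathe} consider integration against an unnormalised density, \citet{gll20} normalising constants, and \citet{chewi} log-concave sampling. \citet{gopi} give nearly matching bounds for evaluations of random summands of a convex potential. For convex bodies with a membership oracle, \citet{vempala} proves a nearly quadratic lower bound for sampling, and \citet{lpst} prove a nearly cubic one for rounding by hiding the centroid. These papers construct particular hard families. We are not aware of an earlier result which determines the cost of Monte Carlo integration near an arbitrary prescribed target.

Our criterion is modelled on the H\'ajek--Le Cam theory \citep{vdv}, which \citet{zhu} carried over to stochastic optimisation. The proofs use several known ideas. The second moment method and planting come from random optimisation and spin glasses \citep{aco,talagrand}. Orthogonalising adaptive queries against Gaussian data is standard in query lower bounds; see \citet{chewi}. Conditioning on a noisy copy of the state underlies the proximal sampler of \citet{lst21}, and our optimal estimator is built from path sampling \citep{gm}. Results (ii) and (iii) are related to the theorems of \citet{milman} and \citet{grs}, who recover the Poincar\'e inequality from Lipschitz concentration under convexity and under tensorisation, respectively.

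\subsection{Notation and Definitions}\label{subsec:notation}

Fix $q\ge3$ and write $\ell=\log d$. Constants $c,C>0$ depend only on $q$ and may change from line to line. Throughout, $d$ exceeds a threshold depending only on $q$. We write $a\approx b$ if $\ell^{-C}\le a/b\le\ell^{C}$. A quantity is \emph{negligible} if it is $O(d^{-r})$ for every fixed $r$. We write $\pi g$ or $\pi[g]$ for $\int g\,d\pi$, and $\pi[g;A]$ for $\int_A g\,d\pi$. The symbol $Z$ denotes a standard Gaussian vector independent of everything else.

Let $\pi=e^{-U}$ be a probability density on $\RR^d$. As in \citet{negrea}, we assume that $\grad U$ is Lipschitz. Its Lipschitz constant will not appear in our bounds. Fix a shaping matrix $\Lambda\succ0$, and use coordinates in which $\Lambda=I$. The size of $\Lambda$ is restricted by two conditions.

\begin{assumption*}[\textbf{B1}] The function $U(x)+|x|^2/2$ is convex.\end{assumption*}
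\begin{assumption*}[\textbf{B2}] $\pi\big[|\grad U|^2;\ |\grad U|^2>d\big]\le e^{-\ell^2}$.\end{assumption*}

These are in force from Section~\ref{sec:main} onwards. Part (a) below shows that they hold for every target and every shape, once $\Lambda$ is multiplied by a suitable scalar. Part (b) covers the larger steps of optimal scaling, for which $\Lambda:\Sigma$ is of order $d$.

\begin{proposition}[Sufficient conditions]\label{prop:suff}
Assumptions (B1) and (B2) hold if either
\begin{enumerate}[label=(\alph*),nosep]
\item $\grad U$ is $\frac12$-Lipschitz, or
\item $U$ is $C^2$, $0\prec\grad^2U\preceq (d/\ell^5)I$, and $\tr\Sigma\le d/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
(B1) is immediate in both cases. In case (a), integrating $\pi(x-z)\ge\pi(x)e^{\langle\grad U(x),z\rangle-|z|^2/4}$ over $x$ gives $\pi[e^{\langle\grad U,z\rangle}]\le e^{|z|^2/4}$. This is the sub-Gaussian score bound of \citet{negrea}. Averaging over $z=Z$ gives $\pi[e^{|\grad U|^2/2}]\le2^{d/2}$, which implies (B2).

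In case (b) we follow \citet{lst20}. The Brascamp--Lieb inequality gives $\Var_\pi g(|\grad U|)\le (d/\ell^5)\,\pi[g'(|\grad U|)^2]$ for Lipschitz $g$. Hence $|\grad U|$ has exponential tails on the scale $\sqrt d\,\ell^{-5/2}$ about its mean. That mean is at most $\sqrt d/2$, and (B2) follows.
\end{proof}

An \emph{observable} is a function $f$ with $\pi f=0$, $\pi f^2=1$ and $|f|\le d^q$. Its two norms are
\begin{align*}
\|f\|_*&=\sup\big\{\pi[f\phi]:\ \Lip(\phi)\le1,\ |\phi|\le\sqrt d\big\},\\
\|f\|_{-1}&=\sup\big\{\pi[f\phi]:\ \pi|\grad\phi|^2\le1\big\},
\end{align*}
where $\phi$ ranges over bounded Lipschitz functions. Clearly $\|f\|_*\le\|f\|_{-1}\wedge\sqrt d$. The asymptotic variance of $f$ under the Langevin diffusion with generator $\Delta-\langle\grad U,\grad\rangle$ is $2\|f\|_{-1}^2$.

The budget is an integer $T$ with $d^3\le T\le d^q$. For a density $\nu$, let $X\sim\nu$ and $Y=X+Z/2$. Write $\nu^*$ for the density of the blurred point $Y$, and put $f_\nu(y)=\EE[f(X)\mid Y=y]$.

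\begin{definition}[Neighbourhood of $\pi$]
Let $\delta=\ell^{-1/2}$, $\theta=(d/T)^{1/4}$ and $\varepsilon=\exp(-\ell^{3/2})$. The set $\Ww$ consists of the $C^1$ functions $W$ for which the following hold, with $\nu\propto\pi e^{-W}$.
\begin{enumerate}[label=(N\arabic*),nosep]
\item $|W|\le d$, $|\grad W|\le\delta\sqrt d$, and $\grad W$ is $\delta$-Lipschitz.
\item $|\nu^*/\pi^*-1|\le\theta$ outside a set $B$ with $\pi^*(B)+\nu^*(B)\le\varepsilon$, and $\|f_\nu-f_\pi\|_{L^2(\pi^*)}\le\theta$.
\item $\nu f^2\le2$ and $\nu\big[|\grad U|^2;\ |\grad U|^2>d\big]\le\varepsilon$.
\end{enumerate}
\end{definition}

Thus the score and the curvature change by a vanishing fraction of the scales in (B1)--(B2), and $\nu$ is very close to $\pi$ after blurring. The radius $\theta$ is the familiar $n^{-1/4}$ of semiparametric theory, with $n=T/d$.

An \emph{algorithm} knows $\pi$, $f$ and $T$, and receives one exact sample $X_0\sim\nu$. It evaluates the unnormalised density $\pi e^{-W}$ exactly, at adaptively chosen points, and returns an estimate $\hat I$ of $\nu f$. Computation and randomisation are free. The expected number of evaluations must be at most $T$ for each $W\in\Ww$. Define
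\[
\topt(f)=T\,\inf_{\text{algorithms}}\ \sup_{W\in\Ww}\ \EE(\hat I-\nu f)^2 .
\]
An average of $n$ independent samples has mean squared error of order $1/n$, so this is the optimal number of evaluations per effective sample.

Define $\trwm(f)$ in the same way, without the infimum, for $\hat I=T^{-1}\sum_{t<T}f(X_t)$. Here $(X_t)$ is the RWM chain for $\nu$ with increments $\Nn(0,\varsigma^2I/d)$, started at $X_0$. It makes no use of the knowledge of $\pi$ beyond its tuning.

\begin{remark}[Unbounded observables]\label{rem:trunc}
By (N1), $\nu\le e^{2d}\pi$. Suppose that a standardised function satisfies $\pi[f^2;|f|>d^q]\le e^{-3d}$. Truncating it at $\pm d^q$ then changes it by at most $e^{-d/2}$ in $L^2(\nu)$, for every $W\in\Ww$. We identify such a function with its restandardised truncation, enlarging $q$ if necessary.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{The Optimal Cost of an Effective Sample}

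\begin{theorem}[Local minimax cost]\label{thm:opt}
For every observable with $\|f\|_*\ge1/\ell$,
\[
\frac{d\,\|f\|_*^2}{50\,\ell^{18}}\ \le\ \topt(f)\ \le\ C\ell^2\,d\,\big(1+\|f\|_*^2\big).
\]
In particular $\topt(f)\approx d\|f\|_*^2$. The lower bound remains valid if the algorithm may also evaluate gradients, each counted as $d+1$ evaluations.
\end{theorem}

The lower bound is proved in Section~\ref{sec:lower}, and the upper bound in Subsection~\ref{subsec:attain}. The condition on $f$ excludes only observables which are almost uncorrelated with every admissible $\phi$.

\subsection{The Cost of Random Walk Metropolis}

Let $K$ be the Poincar\'e constant of $\pi$, the least constant such that $\Var_\pi\phi\le K\pi|\grad\phi|^2$ for all $\phi$.

\begin{theorem}[Cost of RWM on the same neighbourhood]\label{thm:rwm}
Suppose that $K\le qd$, $\|f\|_{-1}\ge1/\ell$ and $\ell^{-1/2}\le\varsigma\le q$. Then
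\[
c\,\varsigma^{-2}d\,\|f\|_{-1}^2\ \le\ \trwm(f)\ \le\ C\varsigma^{-2}e^{C\varsigma\sqrt\ell}\,d\,\big(1+\|f\|_{-1}^2\big).
\]
The lower bound is already attained at $W=0$.
\end{theorem}

This is proved in Subsection~\ref{subsec:rwm}. For the rest of this section we take $\varsigma=\ell^{-1/2}$, so that $\trwm(f)\approx d\|f\|_{-1}^2$. If $\varsigma$ is held fixed, as in optimal scaling, the same statements hold up to a factor $d^{o(1)}$.

The last sentence of the theorem shows that, up to these factors, no target in the neighbourhood is harder for RWM than $\pi$ itself. Under the hypotheses of the two theorems, RWM is locally optimal if and only if $\|f\|_*\approx\|f\|_{-1}$.

\subsection{Speed Limits for All Algorithms}

\begin{corollary}[Both speed limits bind every algorithm]\label{cor:limits}
In each case below, suppose that $f$ satisfies $\pi f^4\le q$ and the tail condition of Remark~\ref{rem:trunc}.
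\begin{enumerate}[label=(\alph*),nosep]
\item If $\Gamma$ is finite and $f$ is the standardised projection onto a leading eigenvector of $\Gamma$, then
\[\topt(f)\ge c\,\ell^{-18}\min(\Gamma:\Sigma,\ d^2).\]
\item If $d\le\Var_\pi(\log\pi)<\infty$ and $f$ is the standardised $\log\pi$, then
\[\topt(f)\ge c\,\ell^{-18}\min\big(\Var_\pi(\log\pi),\ d^2\big).\]
\end{enumerate}
\end{corollary}

\begin{proof}
Write $[F]_M$ for $F$ truncated at $\pm M$. If $F=\sigma f$ with $\sigma>0$, the Paley--Zygmund inequality gives $\pi(|f|\ge1/2)\ge c$. Therefore
\begin{equation}\label{eq:pz}
\pi\big[f\,[F]_M\big]\ge c\min(\sigma,M).
\end{equation}

(a) Let $F$ be the centred projection onto the unit eigenvector, and take $\phi=[F]_{\sqrt d}$. This gives $\|f\|_*^2\ge c\min(\|\Gamma\|,d)$. By (B2), $\tr\Sigma\le d+1$, so $\|\Gamma\|\ge\Gamma:\Sigma/(d+1)$. The Cram\'er--Rao inequality gives $\Gamma:\Sigma\ge d$. Hence $\|f\|_*\ge c$, and Theorem~\ref{thm:opt} applies.

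(b) Let $F$ be the centred $\log\pi$, and let $\Omega=\{|\grad U|\le\sqrt d\}$. For $x,x'\in\Omega$ at distance $r$, (B1) gives $|F(x)-F(x')|\le\sqrt d\,r+r^2/2$. Considering $r\le\sqrt d$ and $r>\sqrt d$ separately shows that $[F]_d$ is $2\sqrt d$-Lipschitz on $\Omega$. Extend it to $\RR^d$ with the same Lipschitz constant and the same bound, and divide by $2\sqrt d$ to obtain $\phi$. Since $\pi(\Omega^c)$ is negligible, \eqref{eq:pz} gives $\|f\|_*^2\ge c\min(\Var_\pi(\log\pi)/d,\ d)\ge c$.
\end{proof}

The cap at $d^2$ cannot be removed, since Theorem~\ref{thm:opt} always gives $\topt(f)\le C\ell^2d^2$.

\subsection{Local Optimality I: Log-Concave Targets}

We use the Kannan--Lov\'asz--Simonovits inequality, now a theorem \citep[Theorem 1.1]{bkl}. It states that every log-concave density satisfies $K\le C\|\Gamma\|$, with $C$ universal.

\begin{corollary}[$\Gamma:\Sigma$ is the optimal cost of the mean]\label{cor:lc}
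Let $\pi$ be log-concave.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\|\Gamma\|\le4d$ and $f$ is as in Corollary~\ref{cor:limits}(a), then $\topt(f)\approx\trwm(f)\approx d\|\Gamma\|$.
\item Suppose that $\Gamma:\Sigma\le d^2$, and that (B2) holds for the covariance shaping $\Lambda=d\,\Gamma/(4\,\Gamma:\Sigma)$. Then every standardised linear function $f$ satisfies
\[\topt(f)\approx\trwm(f)\approx\Gamma:\Sigma .\]
\end{enumerate}
\end{corollary}

\begin{proof}
Standardised linear functions of a log-concave vector have uniformly exponential tails. So the moment conditions of Corollary~\ref{cor:limits} hold, after enlarging $q$. Its proof and the KLS inequality give
\[
c\|\Gamma\|\le\|f\|_*^2\le\|f\|_{-1}^2\le K\le C\|\Gamma\| .
\]
Theorems~\ref{thm:opt} and~\ref{thm:rwm} now give (a). In (b), the covariance in the coordinates of $\Lambda$ is $(4\,\Gamma:\Sigma/d)I$. Every direction is then a leading one, and (a) applies.
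\end{proof}

By Proposition~\ref{prop:suff}(b), the hypothesis (B2) in part (b) holds whenever $U$ is $C^2$ and $0\prec\Gamma^{1/2}\grad^2U\,\Gamma^{1/2}\preceq\ell^{-5}(\Gamma:\Sigma)I$. The expected trace of this matrix is $\Gamma:\Sigma$. The condition therefore says that no single direction dominates the curvature.

\subsection{Local Optimality II: Block-I.I.D.\ Targets}

For product targets the law of large numbers turns a mean square constraint on $\grad\phi$ into a pointwise one. No log-concavity is then needed. We allow the block to vary with $n$, so that its Poincar\'e constant may be much larger than the logarithmic factors.

\begin{theorem}[The diffusion limit gives the optimal variance]\label{thm:block}
Let $\pi=\pi_0^{\otimes n}$, where $\pi_0$ is a density on $\RR^k$, and let $A=n^{1/30}$. Suppose that $k\le A$ and that the Poincar\'e constant of $\pi_0$ is at most $A$. Let $g$ satisfy $\pi_0g=0$, $\pi_0g^2=1$ and $|g|\le A$. Suppose that $s=\|g\|_{-1}$, computed under $\pi_0$, is at least $7/\ell$. Then $f(x)=n^{-1/2}\sum_ig(x^{(i)})$ satisfies
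\[
s/7\le\|f\|_*\le\|f\|_{-1}=s,\qquad\text{and hence}\qquad\topt(f)\approx\trwm(f)\approx d\,s^2 .
\]
\end{theorem}

Here $2s^2$ is the asymptotic variance of $g$ under the generator $\Ll=\Delta+\langle\grad\log\pi_0,\grad\rangle$. Up to a constant time change, $\Ll$ is the limiting generator of \citet{negrea} for the shape $\Lambda$.

\begin{proof}
The Langevin generator of $\pi$ acts blockwise, so $\|f\|_{-1}=s$. Also $K\le A$ by tensorisation. It remains to bound $\|f\|_*$ from below. Note that $s\ge1/A$.

\emph{A smooth test function for one block.} Let $v_0=s^{-1}\int_0^\infty e^{-t/A}e^{t\Ll}g\,dt$. The nonzero spectrum of $-\Ll$ lies in $[1/A,\infty)$. The spectral theorem therefore gives
\[
\pi_0[gv_0]\ge s/2,\qquad\pi_0|\grad v_0|^2\le1 .
\]
Under (B1) we have $\Lip(e^{t\Ll}g)\le\|g\|_\infty(1-e^{-2t})^{-1/2}$ \citep[Theorem 4.7.2]{bgl}; the bound passes to Lipschitz drifts by mollification. Thus $|v_0|\le A^3$ and $\Lip(v_0)\le CA^3$.

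Put $a=n^{-1/4}$ and $v(x)=\EE v_0(x+aZ)$. Then
\[
|v-v_0|\le CA^3a\sqrt k=o(s),\qquad \|\grad^2v\|\le CA^3/a .
\]
By (B2), $\pi_0|\grad\log\pi_0|^2\le2k$. So convolution with $\Nn(0,a^2I)$ moves $\pi_0$ by at most $a\sqrt{2k}$ in $L^1$. By Jensen's inequality, $\pi_0|\grad v|^2\le1+CA^6a\sqrt k\le2$.

\emph{A Lipschitz test function for the product.} Let $S=n^{-1/2}\sum_i(v(x^{(i)})-\pi_0v)$. Then
\[
\pi[fS]\ge s/2-o(s),\qquad\|\grad^2S\|\le Cn^{-3/20},\qquad\pi S^4\le CA^2 .
\]
The function $|\grad S|^2$ is an average of $n$ independent variables in $[0,CA^6]$ with mean at most $2$. By Hoeffding's inequality, the complement of $\Omega=\{|\grad S|\le2\}$ has negligible mass.

Let $M=n^{1/8}$. At two points of $\Omega$ at distance $r$, the values of $[S]_M$ differ by at most
\[
\min\big(2M,\ 2r+Cn^{-3/20}r^2\big)\le3r .
\]
Extend $[S]_M/3$ from $\Omega$ to a $1$-Lipschitz function $\phi$ with $|\phi|\le M$. Up to a negligible term, $\|S-3\phi\|_{L^2(\pi)}\le(\pi S^4)^{1/2}/M=o(s)$. Hence $\pi[f\phi]\ge s/7$.
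\end{proof}

\subsection{Scope of the Results}

The two norms can be far apart. Let the first coordinate have a symmetric double-well density with $\frac12$-Lipschitz score, wells at $\pm2\sqrt\ell$ and a barrier of height $\ell/2$. Let the other coordinates be independent $\Nn(0,2)$. For $f=\operatorname{sign}(x_1)$ we have $\|f\|_*\le\pi|x_1|\le C\sqrt\ell$. Testing with $[x_1]_1$ gives $\|f\|_{-1}^2\ge c\sqrt d$. An algorithm which knows where a single bottleneck lies can therefore beat RWM by a power of $d$. By Theorem~\ref{thm:block}, such a gain disappears for averages over sufficiently many multimodal blocks.

Our bounds carry logarithmic factors, which we have not optimised, so they say nothing about the constant $0.234$. They concern budgets between $d^3$ and an arbitrary fixed power of $d$. The neighbours of a log-concave target are guaranteed to be log-concave only if $\grad^2U\succeq\delta I$. In other cases Corollary~\ref{cor:lc} does not constrain algorithms that are promised exact log-concavity.

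\section{Proof of the Lower Bound in Theorem \ref{thm:opt}}\label{sec:lower}

\subsection{Definitions}

\emph{The tilt.} Choose an admissible $\phi$ with $\pi[f\phi]\ge\frac34\|f\|_*$. Let $r_j=2^{-j}\sqrt d$, and let $m$ be the first index with $r_m\le1/(4\ell)$. Then $m\le\ell$ and $2^m\le d$. Put $\phi^{(0)}=0$, and for $1\le j\le m$ put
\[
\phi^{(j)}(x)=\sup_y\inf_z\Big[\phi(z)+\frac{|y-z|^2}{4r_j}-\frac{|x-y|^2}{2r_j}\Big].
\]
By \citet{ll}, $\phi^{(j)}$ is $1$-Lipschitz, it is within $r_j$ of $\phi$, and its gradient is $r_j^{-1}$-Lipschitz. Thus $\phi_j=\phi^{(j)}-\phi^{(j-1)}$ satisfies
\begin{equation}\label{eq:phij}
|\phi_j|\le3r_j,\qquad|\grad\phi_j|\le2,\qquad\|\grad^2\phi_j\|\le2/r_j\quad\text{a.e.}
\end{equation}
The sum $\tilde\phi=\sum_j\phi_j=\phi^{(m)}$ satisfies $|\tilde\phi|\le2\sqrt d$ and $\pi[f\tilde\phi]\ge\frac12\|f\|_*$. Set
\[
\omega=\frac{\ell}{\sqrt d},\qquad\eta=\ell^{-4},\qquad\rho=\frac1{\ell\sqrt T},\qquad\mu=\rho\eta^2\sqrt d=\ell^{-9}\sqrt{d/T}.
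\]
Since $T\ge d^3$,
\begin{equation}\label{eq:mu}
\mu d\le\ell^{-9},\qquad|e^{\pm\mu\tilde\phi}-1|\le4\mu\sqrt d\le4\ell^{-9}\theta .
\end{equation}
Let $z_\pm=\pi[e^{\pm\mu\tilde\phi}]$ and $\pi_\pm=\pi e^{\pm\mu\tilde\phi}/z_\pm$. Taylor expansion gives $z_\pm\pi_\pm f=\pm\mu\pi[f\tilde\phi]+O(\mu^2d)$. As $\|f\|_*\ge1/\ell$, it follows that
\begin{equation}\label{eq:sep}
\pm\pi_\pm f\ge\mu\|f\|_*/3 .
\end{equation}

\emph{The fields.} Define unit vectors in $\RR^N$, where $N=2^{d+1}$, by
\[
\Psi(x)=2^{-d/2}\big(\cos\omega\langle a,x\rangle,\ \sin\omega\langle a,x\rangle\big)_{a\in\{\pm1\}^d}.
\]
Their inner products are
\[
\kappa(x,x')=\langle\Psi(x),\Psi(x')\rangle=\prod_{i=1}^d\cos\omega(x_i-x_i').
\]
Let $D_\pm$ be the matrix indexed by $\{0,\dots,m\}$ with unit diagonal, entries $\pm\rho$ at $(0,j)$ and $(j,0)$ for $j\ge1$, and zeros elsewhere. Then $I/2\preceq D_\pm\preceq2I$. Under the prior $\bP_\pm$, let $\xi$ be an $(m+1)\times N$ matrix with independent $\Nn(0,D_\pm)$ columns. Put $G(x)=(G_0(x),\dots,G_m(x))=\xi\Psi(x)$. We write $\bE$ for expectation under either prior.

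\emph{The perturbation.} Let $b(x)=\eta(\sqrt d,\phi_1(x),\dots,\phi_m(x))$, so that $|b|^2\le4\eta^2d$. The weight
\[
w(x)=\exp\big(\langle b(x),G(x)\rangle-\tfrac12|b(x)|^2\big)
\]
has moments
\begin{equation}\label{eq:moments}
\bE w(x)=e^{\pm\mu\tilde\phi(x)},\qquad
\frac{\bE[w(x)w(x')]}{\bE w(x)\,\bE w(x')}=\exp\big(\langle b(x),D_\pm b(x')\rangle\,\kappa(x,x')\big).
\end{equation}
The first identity is the hidden tilt.

The function $\log w$ can have large curvature where some $G_j$ is unusually large, so we clip these fields. Fix an odd $C^2$ function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$, $0\le\chi'\le1$ and $|\chi''|\le C$. Let $M_j=(1+r_j)\ell$ and $\chi_j(t)=M_j\chi(t/M_j)$. Define
\begin{equation}\label{eq:W}
W(x)=-\eta\sqrt d\,G_0(x)-\eta\sum_{j=1}^m\phi_j(x)\chi_j(G_j(x))+\tfrac12|b(x)|^2 .
\end{equation}
Let $z_W=\pi[e^{-W}]$ and $\nu=\pi e^{-W}/z_W$. The value $W(x)$ is the same function of $(x,G(x))$ under both priors.

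\subsection{A General Testing Bound}

\begin{proposition}[Reduction to testing]\label{prop:test}
Suppose that:
\begin{enumerate}[label=(\roman*),nosep]
\item with $\bP_\pm$-probability $1-o(1)$, we have $W\in\Ww$ and $\pm\nu f\ge\mu\|f\|_*/4$;
\item for every procedure which uses $X_0\sim\nu$ and at most $20T$ evaluations, the laws of its output under the two priors are at total variation distance $o(1)$, uniformly in the procedure.
\end{enumerate}
Then the lower bound of Theorem~\ref{thm:opt} holds.
\end{proposition}

\begin{proof}
Take an algorithm with maximal mean squared error $R$ on $\Ww$. Run it for at most $20T$ evaluations. Guess the sign of the prior to be the sign of $\hat I$, and guess arbitrarily if the algorithm has not finished. By (i) and Markov's inequality, the error probability under either prior is at most
\[
o(1)+\frac1{20}+\frac{16R}{\mu^2\|f\|_*^2}.
\]
By (ii), the two error probabilities sum to at least $1-o(1)$. Hence $R\ge\mu^2\|f\|_*^2/50$. Finally, $T\mu^2=d\ell^{-18}$.
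\end{proof}

\subsection{Verifying Premise (i) of Proposition \ref{prop:test}}

\begin{lemma}[The perturbation has small derivatives]\label{lem:N1}
With probability $1-o(1)$, $W$ satisfies (N1).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sup}, with probability $1-o(1)$ the following hold for all $j$ and $x$:
\[
|G_j|\le C\sqrt{d\ell},\qquad|\grad G_j|\le C\ell^{3/2},\qquad\|\grad^2G_j\|\le C\ell^{5/2}/\sqrt d .
\]
By \eqref{eq:phij} and the product rule, the Hessian of $\phi_j\chi_j(G_j)$ has norm at most
\[
C\Big(\frac{M_j}{r_j}+\ell^{3/2}+\frac{r_j\ell^3}{M_j}+\frac{r_j\ell^{5/2}}{\sqrt d}\Big)\le C\Big(\ell^2+\frac{r_j\ell^{5/2}}{\sqrt d}\Big)
\]
almost everywhere. Here we used $r_j\ge1/(8\ell)$. The Hessian of $\phi_j^2$ is bounded by $C$. Summing the terms of \eqref{eq:W} gives $\|\grad^2W\|\le C\eta\ell^3=C/\ell\le\delta$. The same estimates give $|\grad W|\le C\eta\ell^{3/2}\sqrt d$ and $|W|\le C\eta\ell d$.
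\end{proof}

\begin{lemma}[Clipping has little effect]\label{lem:clip}
For every $x$, $\bE|e^{-W(x)}-w(x)|\le e^{-c\ell^2}$.
\end{lemma}

\begin{proof}
For $J\subset\{1,\dots,m\}$, let $b_J$ be $b$ with the coordinates in $\{1,\dots,m\}\setminus J$ set to zero. Define $w_J$ from $b_J$ as $w$ was defined from $b$. Since $\chi_j(t)$ lies between $0$ and $t$, both $e^{-W}$ and $w$ are at most $\max_Jw_J$. They are equal outside the event $H=\{|G_j(x)|>M_j\text{ for some }j\ge1\}$.

We have $\bE w_J\le e^{3\mu\sqrt d}\le2$. After tilting the prior by $w_J(x)$, the vector $G(x)$ has law $\Nn(D_\pm b_J,D_\pm)$. For $j\ge1$,
\[
|(D_\pm b_J)_j|\le3\eta r_j+\rho\eta\sqrt d\le1+r_j .
\]
Hence $\bE[w_J;H]\le4me^{-(\ell-1)^2/2}$. Sum over the at most $d$ sets $J$.
\end{proof}

The next lemma shows that, after blurring, the random weight can be replaced by its mean. In the rest of this subsection, $\EE$ and $\PP$ refer to $X\sim\pi$ and $Y=X+Z/2$, with $\xi$ held fixed.

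\begin{lemma}[Self-averaging]\label{lem:avg}
Let $g$ be a deterministic function with $|g|\le d^{2q}$. Put
\[
a_g(y)=\EE[(ge^{-W})(X)\mid Y=y],\qquad\bar a_g(y)=\EE[(ge^{\pm\mu\tilde\phi})(X)\mid Y=y].
\]
Then $\bE\,\pi^*|a_g-\bar a_g|\le e^{-c\ell^2}$.
\end{lemma}

\begin{proof}
Powers of $d$ can be absorbed into $c$, so assume $|g|\le1$. By Lemma~\ref{lem:clip} we may replace $e^{-W}$ by $w$. Let $p_y(x)\propto\pi(x)e^{-2|x-y|^2}$ be the conditional density of $X$, and let
\[
\Omega_y=\{x:\ p_y(x)\le16^d,\ |x-y|\le\sqrt d\}.
\]

\emph{Step 1: $X$ lies in $\Omega_Y$.} We have $\grad\log p_Y(X)=-\grad U(X)+2Z$. Its norm is at most $4\max(|\grad U(X)|,\frac23|Z|)$. By (B2) and Gaussian concentration,
\[
\EE\big[|\grad\log p_Y(X)|;\ |\grad\log p_Y(X)|>4\sqrt d\big]\le Ce^{-\ell^2}.
\]
Apply Lemma~\ref{lem:spike} to $p_y$ and average over $y$. Since also $\PP(|Z|>2\sqrt d)\le e^{-cd}$, we get $\PP(X\notin\Omega_Y)\le Ce^{-\ell^2}$.

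\emph{Step 2: the fields decorrelate on $\Omega_y$.} On $\Omega_y$, $p_y$ is at most $70^d$ times the $\Nn(y,I)$ density, because $16\sqrt{2\pi e}<70$. A normal density of unit variance, wrapped modulo $\pi/\omega$, is bounded by $1$. Using $|\sin u|\ge2|u|/\pi$ for $|u|\le\pi/2$, we obtain
\[
\EE\exp\big(-\lambda\omega^{-2}\sin^2\omega(Z_1+t)\big)\le3/\sqrt\lambda\qquad(\lambda>0,\ t\in\RR).
\]
Choose the universal constant $\lambda$ so that $210e/\sqrt\lambda=e^{-2}$. Chernoff's bound then gives, for every $x$ and $y$,
\[
p_y\Big(x'\in\Omega_y:\ \sum_i\sin^2\omega(x_i-x_i')\le\frac{\omega^2d}{\lambda}\Big)\le70^d\Big(\frac{3e}{\sqrt\lambda}\Big)^d=e^{-2d}.
\]
For all other $x'\in\Omega_y$, the inequality $|\cos u|\le e^{-\sin^2u/2}$ gives $|\kappa(x,x')|\le e^{-\ell^2/(2\lambda)}$.

\emph{Step 3: the second moment.} In \eqref{eq:moments} we have $\bE w\le2$ and $|\langle b(x),D_\pm b(x')\rangle|\le d$. Thus
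\[
\bE\Big(\int_{\Omega_y}g\,(w-\bE w)\,dp_y\Big)^2
\le4\iint_{\Omega_y^2}\big(e^{d|\kappa|}-1\big)\,dp_y\,dp_y
\le8de^{-\ell^2/(2\lambda)}+4e^{-d}.
\]
The integral over $\Omega_y^c$ has expected absolute value at most $4p_y(\Omega_y^c)$. Average over $y$ and use Step~1.
\end{proof}

\begin{proof}[Proof of Premise (i)]
By Lemma~\ref{lem:avg} and Markov's inequality there is $\zeta=e^{-c\ell^2}$ such that, with probability $1-o(1)$,
\[
\pi^*|a_g-\bar a_g|\le\zeta^2\qquad\text{for }g=1,f,f^2 .
\]
Work on this event. Integrating over $y$ gives $|z_W-z_\pm|\le\zeta^2$, and shows that $\nu f-\pi_\pm f$ and $\nu f^2-\pi_\pm f^2$ are negligible. By \eqref{eq:mu} and \eqref{eq:sep}, we have $\nu f^2\le2$ and $\pm\nu f\ge\mu\|f\|_*/4$.

Let $B=\{|a_1-\bar a_1|+|a_f-\bar a_f|>\zeta\}$, so that $\pi^*(B)\le2\zeta$. We have $\nu^*/\pi^*=a_1/z_W$ and $f_\nu=a_f/a_1$. Hence $\nu^*(B)\le(\zeta^2+2\pi^*(B))/z_W\le C\zeta$. Outside $B$, \eqref{eq:mu} gives
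\[
|\nu^*/\pi^*-1|\le C\ell^{-9}\theta,\qquad
|f_\nu-f_\pi|\le C\ell^{-9}\theta\,\EE[|f(X)|\mid Y=y]+Cd^q\zeta .
\]
On $B$ we have $|f_\nu-f_\pi|\le2d^q$. This proves (N2).

Finally, $\bE e^{-W(x)}\le2$ by Lemma~\ref{lem:clip}. So (B2) gives $\bE\,\pi[e^{-W}|\grad U|^2;|\grad U|^2>d]\le2e^{-\ell^2}$. Since $z_W\ge1/2$, Markov's inequality gives the rest of (N3) with probability $1-o(1)$. Lemma~\ref{lem:N1} gives (N1).
\end{proof}

\subsection{Verifying Premise (ii) of Proposition \ref{prop:test}}

\begin{proof}[Proof of Premise (ii)]
\emph{The initial sample.} The joint law of $(\xi,X_0)$ is $\bP_\pm(d\xi)\,e^{-W(x)}\pi(x)\,dx/z_W$. Compare it with the planted law
\[
\mathbf Q_\pm(d\xi,dx)=\bP_\pm(d\xi)\,w(x)\pi(x)\,dx/z_\pm ,
\]
which is a probability measure by \eqref{eq:moments}. Their $L^1$ distance is at most
\[
\bE|1-z_W/z_\pm|+z_\pm^{-1}\sup_x\bE|e^{-W(x)}-w(x)|.
\]
This is negligible by Lemmas~\ref{lem:clip} and~\ref{lem:avg}, so we may work under $\mathbf Q_\pm$.

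Under $\mathbf Q_\pm$ we have $X_0\sim\pi_\pm$. Put $e_0=\Psi(X_0)$. The weight $w(X_0)$ depends on $\xi$ only through $\xi e_0$. Given $X_0$, therefore, $\xi e_0\sim\Nn(D_\pm b(X_0),D_\pm)$. The restriction of $\xi$ to $e_0^\perp$ is independent of $\xi e_0$ and keeps its prior law.

\emph{The evaluations.} Condition on the internal randomness of the procedure, and assume that it makes exactly $20T$ evaluations, at $x_1,x_2,\dots$. Reveal the whole vector $G(x_t)$ at each one; this determines $W(x_t)$. By Gram--Schmidt, choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ with $\Psi(x_t)\in\operatorname{span}(e_0,\dots,e_t)$. If $\Psi(x_t)$ already lies in the previous span, choose $e_t$ by a fixed rule. This is possible because $N>20T+1$.

The vector $e_t$ is a function of $X_0,\xi e_0,\dots,\xi e_{t-1}$. The prior is invariant under $\xi\mapsto\xi O$ for orthogonal $O$. By induction, $\xi e_1,\xi e_2,\dots$ are therefore independent $\Nn(0,D_\pm)$ vectors, independent of $(X_0,\xi e_0)$. The output is the same function of $(X_0,\xi e_0,\dots,\xi e_{20T})$ under both signs.

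\emph{The divergence.} Two Gaussian laws with covariances between $I/2$ and $2I$ have Kullback--Leibler divergence at most $C$ times the sum of the squared distance between their means and the squared Frobenius distance between their covariances. Here $\|D_+-D_-\|_F^2=8m\rho^2$ and $|b|^2\le d$. By the chain rule, the divergence between the two output laws is at most
\[
\mathrm{KL}(\pi_+\|\pi_-)+Cm\rho^2(d+20T+1)\le C\mu\sqrt d+C/\ell=o(1).
\]
Pinsker's inequality gives (ii).

The pair $(W(x),\grad W(x))$ is determined by $x$, $\xi\Psi(x)$ and $\xi\partial_i\Psi(x)$ for $1\le i\le d$. A gradient thus uses at most $d+1$ new vectors $e_t$, and the same argument covers it.
\end{proof}

\section{An Optimal Algorithm and the Analysis of RWM}\label{sec:upper}

Fix $W\in\Ww$. For $y\in\RR^d$ and $t\in[0,1]$ let
\[
p_{y,t}(x)\propto\exp\big(-U(x)-tW(x)-2|x-y|^2\big).
\]
Then $p_{y,0}$ and $p_{y,1}$ are the conditional laws of $X$ given $Y=y$, under $\pi$ and $\nu$ respectively. By (B1) and (N1), each $p_{y,t}$ has a $2$-strongly convex potential. Therefore
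\begin{equation}\label{eq:local}
\Var_{p_{y,t}}u\le\tfrac12\,p_{y,t}|\grad u|^2,\qquad\Cov(p_{y,t})\preceq I/2 .
\end{equation}

\subsection{Proof of the Upper Bound in Theorem \ref{thm:opt}}\label{subsec:attain}

We use the following result of \citet[Theorem 2.3]{gopi}. Let $V$ be a known $2$-strongly convex function on a convex set of diameter $D$, and let $F$ be convex and $M$-Lipschitz on that set. Then one can sample from the density proportional to $e^{-V-F}$, to total variation error $\beta$, with an expected
\[
O\big(M^2\log^2(M^2(d+D^2)/\beta)\big)
\]
evaluations of $F$.

Let $x_y$ be the mode of $p_{y,0}$, which is known. The mode of $p_{y,t}$ is within $\sqrt d/2$ of $x_y$. By strong log-concavity, the ball of radius $4\sqrt d$ about $x_y$ carries all but $e^{-cd}$ of the mass of $p_{y,t}$. On this ball take
\[
V=U+2|x-y|^2-\tfrac12|x-x_y|^2,\qquad F=tW+\tfrac12|x-x_y|^2,\qquad M=5\sqrt d .
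\]
Thus one \emph{draw} from $p_{y,t}$, with error $d^{-4q}$, costs at most $Cd\ell^2$ evaluations on average. We allow an expected $2n$ draws, where $n=\lfloor cT/(d\ell^2)\rfloor$. The final estimate is truncated to $[-2,2]$, an interval which contains $\nu f$. By coupling, the sampling errors then add at most $C/T$ to the mean squared error. We treat the draws as exact from now on.

\emph{Step 1: linearisation.} Let $e=\nu^*/\pi^*$ and $\psi(y)=\log p_{y,0}[e^{-W}]$. Then $\log e-\psi$ is constant, and $|\log e|\le2d$. Since $\nu f=\pi^*[ef_\nu]$ and $\pi^*f_\pi=0$,
\[
\nu f-\pi^*f_\nu-\pi^*[f_\pi\psi]=\pi^*[(e-1)(f_\nu-f_\pi)]+\pi^*[f_\pi(e-1-\log e)].
\]
By (N2), the right side is $O(\theta^2)$, the contribution of $B$ being negligible. Its square is $O(d/T)$. It therefore suffices to estimate $\pi^*f_\nu$ and $\pi^*[f_\pi\psi]$.

For the first, sample $Y\sim\pi^*$, draw $X\sim p_{Y,1}$, and return $f(X)$. This is unbiased. By (N2) and (N3), its second moment is at most $5$. The average of $n$ copies has variance at most $5/n$.

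\emph{Step 2: differences of $\psi$.} Put $R(y,y')=1+(|y-y'|\wedge\sqrt d)$. We claim that $\psi(y)-\psi(y')$ has an unbiased estimator of variance at most $72$ which uses at most $2R^2$ draws.

Suppose that an $M$-Lipschitz function on an interval of length $r$ can be estimated at any point without bias and with variance at most $M$. Place one uniform point in each of $J$ equal subintervals. The resulting estimate of the integral is unbiased, and has variance at most
\begin{equation}\label{eq:strat}
\frac{r^2}{J}\Big(M+\frac{M^2r^2}{J^2}\Big).
\end{equation}

If $0<r=|y-y'|\le\sqrt d$, integrate $\grad\psi$ along the segment. We have
\[
\grad\psi(y)=4\big(p_{y,1}[x]-p_{y,0}[x]\big),\qquad\grad^2\psi(y)=16\big(\Cov(p_{y,1})-\Cov(p_{y,0})\big),
\]
and $p_{y,0}[x]$ is known. By \eqref{eq:local}, we may take $M=8$. With $J=\lceil r^2\rceil$, the bound \eqref{eq:strat} is at most $72$.

If $|y-y'|>\sqrt d$, use $\psi(y)=-\int_0^1p_{y,t}[W]\,dt$ at both points. We have $|\partial_tp_{y,t}[W]|=\Var_{p_{y,t}}W\le d/2$. With $M=d/2$, $r=1$ and $J=d$, the bound \eqref{eq:strat} is at most $1$. This proves the claim.

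\emph{Step 3: optimal transport.} By Kantorovich duality there is a measure $\Pi$ on pairs $(y,y')$, with marginals $(f_\pi)_+\pi^*$ and $(f_\pi)_-\pi^*$, such that
\[
\int(|y-y'|\wedge\sqrt d)\,d\Pi=\sup_\phi\pi^*[f_\pi\phi].
\]
The supremum is over $1$-Lipschitz $\phi$ with values in $[0,\sqrt d]$. For such $\phi$ we have $\pi^*[f_\pi\phi]=\pi[f\bar\phi]$, where $\bar\phi(x)=\EE\phi(x+Z/2)$ is again admissible. So the supremum is at most $\|f\|_*$. If $\Pi=0$ there is nothing to estimate. Otherwise put
\[
M_+=\int R\,d\Pi\le1+\|f\|_*,\qquad M_-=\int R^{-1}d\Pi .
\]
Sample $(y,y')$ from $R^{-1}\Pi/M_-$, and return $M_-R$ times the estimator of Step~2. The mean of the result is $\int(\psi(y)-\psi(y'))\,d\Pi=\pi^*[f_\pi\psi]$.

We have $|\psi(y)-\psi(y')|\le1$ unless $y$ or $y'$ lies in $B$. Such pairs have $\Pi$-mass at most $2d^q\varepsilon$, and $|\psi|\le d$ everywhere. The second moment of one trial is therefore at most $M_-(73M_++1)$. Its expected number of draws is at most $2M_+/M_-\le8d\le n$. The average of $\lfloor nM_-/(2M_+)\rfloor$ trials thus has variance at most $CM_+(M_++1)/n$.

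Adding the errors gives a mean squared error of at most $C(1+\|f\|_*^2)/n+Cd/T$, as required. \qed

\subsection{Proof of Theorem \ref{thm:rwm}}\label{subsec:rwm}

Let $h=\varsigma^2/d$, and let $P$ be the RWM kernel for $\nu$. Its Dirichlet form is
\[
\Ee(u)=\tfrac12\,\EE\int\big(u(x+\sqrt hZ)-u(x)\big)^2\big(\nu(x)\wedge\nu(x+\sqrt hZ)\big)\,dx .
\]
In this subsection $X\sim\nu$ and $Y=X+Z/2$.

\begin{lemma}[RWM controls local variances]\label{lem:locvar}
There is $\Theta$ with $1\le\Theta\le Ch^{-1}e^{C\varsigma\sqrt\ell}$ such that
\[
\EE\Var(u(X)\mid Y)\le\Theta\,\Ee(u)+1\q\qquad\text{whenever }|u|\le2d^{2q}.
\]
\end{lemma}

\begin{proof}
Let $V=U+W$ and $\lambda=C_1\varsigma\sqrt\ell$, with $C_1$ chosen below. Differentiating $e^{\lambda t}\nu(x+tz)$ in $t$ gives
\[
\nu(x)-e^\lambda\nu(x+z)=\int_0^1e^{\lambda t}\nu(x+tz)\big(\langle\grad V(x+tz),z\rangle-\lambda\big)\,dt .
\]
Hence
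\[
\int\big(\nu(x)-e^\lambda\nu(x+z)\big)_+dx\le e^\lambda\,\nu\big[(\langle\grad V,z\rangle-\lambda)_+\big].
\]
By (N1) and (N3), $\nu[|\grad V|;|\grad V|>2\sqrt d]\le2\varepsilon$. Averaged over $z=\sqrt hZ$, the right side is thus at most $\epsilon_1=Ce^\lambda(\varepsilon+e^{-\lambda^2/(8\varsigma^2)})$. Choose $C_1$ so that $\epsilon_1\le d^{-4q-3}$. Since
\[
\nu(x)\le e^\lambda\big(\nu(x)\wedge\nu(x+z)\big)+\big(\nu(x)-e^\lambda\nu(x+z)\big)_+,
\]
we obtain
\[
D:=\EE\big(u(X+\sqrt hZ)-u(X)\big)^2\le2e^\lambda\Ee(u)+16d^{-3}.
\]
Let $\bar u(x)=\EE u(x+\sqrt hZ)$. Jensen's inequality gives $\nu(u-\bar u)^2\le D$. Also $\sqrt h\,\grad\bar u(x)=\EE[Z(u(x+\sqrt hZ)-u(x))]$, so Bessel's inequality gives $h\,\nu|\grad\bar u|^2\le D$. Applying \eqref{eq:local} to $\bar u$,
\[
\EE\Var(u(X)\mid Y)\le2\nu(u-\bar u)^2+\nu|\grad\bar u|^2\le2D/h .
\]
Take $\Theta=4e^\lambda/h$.
\end{proof}

\emph{Reduction to a resolvent.} Put
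\[
u=(T^{-1}+I-P)^{-1}(f-\nu f),\qquad S=\Cov_\nu(f,u).
\]
Then $|u|\le2Td^q\le2d^{2q}$ and $\Ee(u)\le S$. For $s\in[-1,1]$, the quantity $T^{-1}\sum_{0\le i,j<T}s^{|i-j|}$ lies between $0$ and $3/(T^{-1}+1-s)$. For $s\ge0$ it is at least $c/(T^{-1}+1-s)$. The negative spectrum of $P$ contributes at most $\Var_\nu f$ to $S$. The spectral theorem therefore gives
\begin{equation}\label{eq:res}
c\,(S-\Var_\nu f)\le T\,\EE(\hat I-\nu f)^2\le3S .
\end{equation}

\emph{The upper bound.} Let $v(y)=p_{y,1}[u]$ and $A=\EE\Var(u(X)\mid Y)$. By Lemma~\ref{lem:locvar}, $A\le\Theta S+1$. The law of total covariance and (N3) give
\[
S\le\sqrt{2A}+\Cov_{\nu^*}(f_\nu,v).
\]
We have $\grad v(y)=4\Cov_{p_{y,1}}(u,x)$, so \eqref{eq:local} gives $|\grad v(y)|^2\le8\Var_{p_{y,1}}u$. By (N2), it follows that $\pi^*|\grad v|^2\le16A+1$.

Centre $v$ under $\pi^*$. Replacing first $\nu^*$ by $\pi^*$ and then $f_\nu$ by $f_\pi$, (N2) and the Cauchy--Schwarz inequality give
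\[
\Cov_{\nu^*}(f_\nu,v)\le\pi^*[f_\pi v]+C\theta\,(\Var_{\pi^*}v)^{1/2}+1 .
\]
The final $1$ absorbs the negligible contribution of $B$. With $\bar v(x)=\EE v(x+Z/2)$, Jensen's inequality gives
\[
\pi^*[f_\pi v]=\pi[f\bar v]\le\|f\|_{-1}\,(\pi^*|\grad v|^2)^{1/2}.
\]
The convolution $\pi^*$ has Poincar\'e constant at most $K+1/4$. Also $\theta^2(K+1/4)\le C$, because $\theta^2\le1/d$. Combining these estimates,
\[
S\le C(1+\|f\|_{-1})\sqrt{\Theta S+1}.
\]
Hence $S\le C\Theta(1+\|f\|_{-1}^2)$, and \eqref{eq:res} gives the upper bound.

\emph{The lower bound.} Take $W=0$, which belongs to $\Ww$. By (B1), $\pi(x)\wedge\pi(x+z)\le e^{|z|^2/8}\pi(x+tz)$ for $t\in[0,1]$. Writing an increment of $\phi$ as the integral of its gradient along the segment gives
\[
\Ee(\phi)\le\tfrac h2\,\EE\Big[e^{h|Z|^2/8}\,\pi\big[\langle\grad\phi,Z\rangle^2\big]\Big]\le Ch\,\pi|\grad\phi|^2 .
\]
Since $K/T\le h$, the variational formula for the resolvent yields
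\[
S\ge\sup_\phi\big\{2\pi[f\phi]-T^{-1}\Var_\pi\phi-\Ee(\phi)\big\}\ge c\,h^{-1}\|f\|_{-1}^2\ge2 .
\]
The lower bound now follows from \eqref{eq:res}. \qed

\appendix
\section{Additional Lemmas for the Proof of the Lower Bound}

\begin{lemma}[Uniform bounds on the fields]\label{lem:sup}
Let $G(x)=\langle\xi,\Psi(x)\rangle$, where $\xi$ is standard Gaussian in $\RR^N$. With probability at least $1-e^{-d}$,
\[
\sup_x\|\grad^jG(x)\|\le C\omega^j\sqrt{d\ell},\qquad j=0,1,2 .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$ and let $F=\partial_v^jG$. Each $F(x)$ is a centred Gaussian variable with variance $\omega^{2j}2^{-d}\sum_a\langle a,v\rangle^{2j}\le3\omega^{2j}$.

As a function of $x_i$, $F$ is a linear combination of $\cos\omega x_i$ and $\sin\omega x_i$. Hence $|\partial_iF|\le\omega\sup|F|$. Cover the period $[0,2\pi/\omega]^d$ by a grid with mesh at most $1/(\omega d)$ and at most $(7d)^d$ points. Then $\sup|F|$ is at most twice the maximum of $|F|$ on the grid.

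Restricting $v$ to a $\frac14$-net of the sphere, with at most $9^d$ points, loses at most another factor $2$. A Gaussian tail bound and a union bound over the grid and the net complete the proof.
\end{proof}

\begin{lemma}[A moderate score prevents spikes]\label{lem:spike}
Let $p$ be a positive $C^1$ probability density on $\RR^d$, and suppose that $s=|\grad\log p|$ is $p$-integrable. Then
\[
p\big(\{x:\ p(x)>16^d\}\big)\le4\cdot2^{-d}+p\big[s;\ s>4\sqrt d\big].
\]
\end{lemma}

\begin{proof}
Let $g=p^2/(p+16^d)$. Then $g\le p$ and $|\grad g|\le2gs$. The unit ball has volume at least $(2/\sqrt d)^d$. The Sobolev form of the isoperimetric inequality therefore gives
\[
\|g\|_{d/(d-1)}\le\frac{\|\grad g\|_1}{2\sqrt d}.
\]
The set $\{p>8^d\}$ has volume at most $8^{-d}$, and $g\le2^{-d}p$ outside it. By H\"older's inequality,
\[
\int g\le2^{-d}+\frac18\|g\|_{d/(d-1)}\le2^{-d}+\frac1{8\sqrt d}\int gs\le2^{-d}+\frac12\int g+\frac18\,p\big[s;\ s>4\sqrt d\big].
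\]
Rearrange, and use $p\le2g$ on $\{p>16^d\}$.
\end{proof}

\end{document}
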